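\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}

\title{The Pfaffian Loop Series on Planar Graphs\\ by Counting Inversions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider models with binary variables on the edges, and positive factors on the vertices, of a planar graph of degree at most three. Chertkov, Chernyak and Teodorescu showed that the Loop Series around a Belief Propagation solution of such a model regroups into a weighted sum of Pfaffians, the first of which collects all single-connected loops. Their derivation rests on Kasteleyn's theorem. We give a short self-contained proof, based on an explicit rule for the signs: number the nodes of the dimer graph from left to right, and reverse the sign of a bond each time it passes above another node. One parity identity for two disjoint segments shows that these signs cancel the permutation signs in the Pfaffian, term by term. The argument uses no faces, no cycles and no deformation of the drawing. It also fixes the overall sign of every Pfaffian in the series.
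\end{abstract}

\section{Introduction}

Many questions of \emph{statistical inference} come down to evaluating the partition function of a graphical model. \emph{Belief Propagation} (BP) does this exactly on a tree and approximately on other graphs. The Loop Calculus of Chertkov and Chernyak \cite{CC06} expresses the correction to BP as a finite sum over subgraphs, the Loop Series. This sum usually has exponentially many terms, so one looks for large parts of it that can be evaluated at once.

Planarity is a natural resource here. Kasteleyn \cite{Kas} wrote the partition function of planar dimers as a Pfaffian, and Fisher \cite{Fis} reduced the planar Ising model without a field to dimers. With a field the problem is NP-hard \cite{Bar}. Chertkov, Chernyak and Teodorescu \cite{CCT} combined the two classical results with Loop Calculus. They found that on a planar graph of degree three the single-connected loops add up to one Pfaffian, and the whole series to a weighted sum of Pfaffians. G\'omez, Kappen and Chertkov \cite{GKC} made this into an algorithm, which builds a new orientation for each term and evaluates a second Pfaffian to recover its sign. Chernyak and Chertkov \cite{CC10} enlarged the class of models given by a single Pfaffian, again using Kasteleyn orientations.

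The difficulty in all these results is to control the permutation signs in the Pfaffian. The classical proof, which \cite{CCT} invokes, first constructs an orientation that is odd around each bounded face. It then passes from faces to cycles by Euler's formula, and compares two matchings through the vertices enclosed by the cycles of their union. A common sign remains to be determined at the end. Landsberg, Morton and Norine \cite{LMN} work instead with a closed curve crossing every edge, a comparison of edge orderings, and an expansion of the Pfaffian of a sum. Chelkak, Cimasoni and Kassel \cite{CCK} treat the Ising case through the winding angles of closed curves.

The shortest earlier proof of Kasteleyn's theorem known to us, and the closest to ours, is due to Speyer \cite{Spe}. Like Tesler \cite{Tes} and Norine \cite{Nor}, he allows drawings with crossings. He starts with the vertices on a circle, where permutation signs count crossings, and moves them to a straight-line planar drawing. An edge changes sign whenever a vertex passes through it. This requires a more general statement about drawings with crossings, a generic path in the space of drawings that avoids degeneracies of codimension two, and an analysis of the events along the path. Fulmek \cite{Ful} sketches a version based on local moves.

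\subsection{Outline of the Results}

We prove the theorem of \cite{CCT} in the following form. Take a binary model with positive factors on a graph with $N$ vertices, each of degree at most three, and let any BP solution be given.
\begin{itemize}
\item[(i)] The sum over single-connected loops is a dimer partition function on an extended graph. Planarity is not needed for this.
\item[(ii)] If the graph is planar, that sum is the Pfaffian of an explicit matrix of order at most $3N$, computable in $O(N^3)$ arithmetic operations. When the loop weights of degree three vanish, it yields the exact partition function.
\item[(iii)] If the graph is planar, the full Loop Series is a weighted sum of such Pfaffians, one for each even set of vertices of degree three.
\end{itemize}

Our contribution is the treatment of the signs. We write them down in closed form, Eq.~(\ref{A}), and check them against the definition of the Pfaffian. No orientation, curve or deformation has to be shown to exist. The only geometric fact behind the check is that two disjoint segments cannot exchange their vertical order.

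The other steps are known, and we prove them for completeness. The derivation of the Loop Series follows \cite{CC06}, in the reparametrized form of \cite{SWW}, and the map to dimers is that of \cite{Fis,CCT}. The idea of charging a sign to a pair formed by an edge and a vertex is present in \cite{Nor,Spe}. Our identity (\ref{parity}) can be seen as an explicit instance of the calculus of crossings modulo two of van Kampen and Tutte \cite{vKT}. We have not seen the rule (\ref{A}), or this direct verification of it, in the literature.

Sections~\ref{model} and~\ref{loop} introduce the model and derive the Loop Series. Section~\ref{single} sums the single-connected loops, with the new argument in Section~\ref{signs}. Section~\ref{easy} identifies the models for which this sum is exact, and Section~\ref{full} treats the whole series. Sections~\ref{fermi} and~\ref{future} contain brief comments. The Appendix deals with vertices of higher degree.

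\subsection{The Model}\label{model}

Let $\G=(\mathcal V,\E)$ be a graph with $N$ vertices and no self-loops. Parallel edges are allowed. Write $\E_a$ for the set of edges at a vertex $a$, and assume $|\E_a|\le3$. Each edge $\alpha$ carries a spin $\sigma_\alpha=\pm1$, and each vertex carries a positive function $f_a$ of $\vec\sigma_a=(\sigma_\alpha\mid\alpha\in\E_a)$. The partition function is
\begin{equation}
Z=\sum_{\vec\sigma}\prod_{a\in\mathcal V}f_a(\vec\sigma_a).
\end{equation}
As usual, a graph is planar if it can be drawn in the plane without crossings, its edges being polygonal paths. We make no connectivity assumption.

\subsection{The Loop Series}\label{loop}

Attach a real message $\eta_{a\alpha}$ to each pair with $\alpha\in\E_a$. For an edge $\alpha$ with ends $a,a'$, and for a vertex $a$, define the beliefs
\begin{equation}\label{beliefs}
b_\alpha(\sigma)=\frac{e^{(\eta_{a\alpha}+\eta_{a'\alpha})\sigma}}{Z_\alpha}=\frac{1+m_\alpha\sigma}{2},
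\qquad
b_a(\vec\sigma_a)=\frac{f_a(\vec\sigma_a)}{Z_a}\prod_{\alpha\in\E_a}e^{\eta_{a\alpha}\sigma_\alpha}.
\end{equation}
Here $Z_\alpha$ and $Z_a$ normalize the beliefs to sum to one, and $m_\alpha=\tanh(\eta_{a\alpha}+\eta_{a'\alpha})$. For $S\subseteq\E_a$ put\footnote{The radicand is $1-m^2$, as in \cite{GKC}. The square is missing in Eq.~(2) of the preprint of \cite{CCT}.}
\begin{equation}\label{mu}
\mu_{a,S}=\sum_{\vec\sigma_a}b_a(\vec\sigma_a)\prod_{\alpha\in S}\phi_\alpha(\sigma_\alpha),
\qquad
\phi_\alpha(\sigma)=\frac{\sigma-m_\alpha}{\sqrt{1-m_\alpha^2}}.
\end{equation}
In particular $\mu_{a,\varnothing}=1$. The BP equations require the mean of $\sigma_\alpha$ under $b_a$ to equal $m_\alpha$, that is,
\begin{equation}\label{BP}
\mu_{a,S}=0\quad\text{whenever }|S|=1 .
\end{equation}
We fix any solution.\footnote{One always exists. Equation (\ref{BP}) for $S=\{\alpha\}$ reads $\eta_{a'\alpha}=\frac12\ln(g_+/g_-)$, where $g_\pm$ is the sum of $f_a\prod_{\beta\in\E_a\setminus\{\alpha\}}e^{\eta_{a\beta}\sigma_\beta}$ over all $\vec\sigma_a$ with $\sigma_\alpha=\pm1$. The right side is continuous in $\eta$ and at most $\frac12\ln(\max f_a/\min f_a)$ in absolute value, so Brouwer's fixed point theorem applies.}

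Let $Z_0=\prod_aZ_a/\prod_\alpha Z_\alpha$. By (\ref{beliefs}), $\prod_af_a=Z_0\prod_ab_a/\prod_\alpha b_\alpha$. In the sum defining $Z$, give the two ends of each edge separate spins $\sigma,\sigma'$, and replace $1/b_\alpha$ by
\begin{equation}
\frac{\delta_{\sigma\sigma'}}{b_\alpha(\sigma)}=1+\phi_\alpha(\sigma)\phi_\alpha(\sigma').
\end{equation}
(Both sides equal $0$ for $\sigma'=-\sigma$, and $2/(1+m_\alpha\sigma)$ for $\sigma'=\sigma$.) Expand the product over edges, and let $C$ be the set of edges at which the second term is chosen. The spin sums now factorize over the vertices, which gives
\begin{equation}\label{series}
Z=Z_0\,z,\qquad z=\sum_{C\subseteq\E}\ \prod_{a\in\mathcal V}\mu_{a,C_a},\qquad C_a=C\cap\E_a .
\end{equation}
This is the Loop Series. By (\ref{BP}), a set $C$ can contribute only if every $|C_a|$ is $0$, $2$ or $3$.

\section{Summation of the Single-connected Loops}\label{single}

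In the terminology of \cite{CCT}, $C$ is \emph{single-connected} if every $|C_a|$ is $0$ or $2$. Such a set may have several components. Let $z_s$ be the part of $z$ coming from these sets, including the empty one. We evaluate it in two steps:
\begin{itemize}
\item[A)] we write $z_s$ as a sum over dimer configurations of an extended graph $\G_e$;
\item[B)] for planar $\G$, we read off from a drawing of $\G_e$ the signs that turn this sum into a Pfaffian.
\end{itemize}
To distinguish them from those of $\G$, the vertices and edges of a dimer graph $H$ will be called \emph{nodes} and \emph{bonds}. Given bond weights $w_{ij}$, put
\[
D(H)=\sum_M\prod_{ij\in M}w_{ij},
\]
where $M$ runs over the perfect matchings of $H$.

\subsection{From Loops to Dimers}\label{dimers}

The nodes of $\G_e$ are the pairs $(a,\alpha)$ with $\alpha\in\E_a$. An edge $\alpha$ with ends $a,a'$ gives an \emph{external} bond of weight $1$ between $(a,\alpha)$ and $(a',\alpha)$. Any two nodes $(a,\alpha)$, $(a,\beta)$ at the same vertex are joined by an \emph{internal} bond of weight $\mu_{a,\{\alpha,\beta\}}$. Since $|\E_a|\le3$, we have the following local property.
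\begin{itemize}
\item[(L)] For $S\subseteq\E_a$, the nodes $(a,\alpha)$ with $\alpha\in S$ can be matched among themselves exactly when $|S|$ is $0$ or $2$. The matching is then unique and has weight $\mu_{a,S}$.
\end{itemize}
Sort the perfect matchings of $\G_e$ by the set $C$ of edges whose external bonds are \emph{not} used. The nodes left to be matched internally at $a$ are those with $\alpha\in C_a$. Thus (L) gives
\begin{equation}\label{zsD}
z_s=D(\G_e),
\end{equation}
which is statement (i).

If $\G$ is planar, so is $\G_e$. Around the vertices take small disjoint discs that meet the drawing only in radii. Place the node $(a,\alpha)$ where $\alpha$ leaves the disc of $a$, erase the radii, and draw the internal bonds as chords. Each circle carries at most three nodes, so the chords do not cross.

\subsection{From Dimers to a Pfaffian}\label{signs}

The Pfaffian of a skew-symmetric matrix of order $2r$ is defined by
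\begin{equation}\label{Pf}
\Pf\hat A=\sum(-1)^{\operatorname{inv}(i_1j_1\ldots i_rj_r)}A_{i_1j_1}\cdots A_{i_rj_r}.
\end{equation}
The sum is over the partitions of $\{1,\dots,2r\}$ into pairs $i_k<j_k$, listed with $i_1<\dots<i_r$, and $\operatorname{inv}$ counts the inversions of a sequence. The Pfaffian is $1$ for the empty matrix and $0$ for a matrix of odd order.

Let $H$ be a simple graph with arbitrary bond weights, drawn in the plane with polygonal bonds and no crossings. Rotate the drawing so that all nodes and bends have different horizontal coordinates, and number the nodes from left to right. For a bond $ij$, let $n_{ij}$ be the total number of times it passes vertically above a node other than $i$ and $j$. For a straight bond this is just the number of nodes underneath it. Define $\hat A(H)$ by
\begin{equation}\label{A}
A_{ij}=-A_{ji}=(-1)^{n_{ij}}w_{ij}\qquad\text{for each bond $ij$ with }i<j,
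\end{equation}
all other entries being zero.

\medskip\noindent\textbf{Sign rule.} \emph{For every such drawing, $\Pf\hat A(H)=D(H)$.}

\medskip\noindent\emph{Proof.} Let $P,Q$ be two disjoint bonds, or two disjoint segments of bonds. Let $I(P,Q)$ count the pairs consisting of an end of $P$ and an end of $Q$ in which the former lies to the right of the latter. Let $U(P,Q)$ count the times $P$ passes above an end of $Q$. We claim that
\begin{equation}\label{parity}
I(P,Q)\equiv U(P,Q)+U(Q,P)\pmod 2 .
\end{equation}

Suppose first that $P$ and $Q$ are segments. Being disjoint, they keep the same vertical order wherever their horizontal ranges overlap. The claim is symmetric, because $I(P,Q)+I(Q,P)=4$, so we may assume that $Q$ is nowhere above $P$. Then $U(Q,P)=0$. Moreover, $P$ passes above an end $q$ of $Q$ if and only if exactly one end of $P$ lies to the right of $q$. Adding over the two ends of $Q$ gives (\ref{parity}).

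For bonds, add (\ref{parity}) over all pairs formed by a segment of $P$ and a segment of $Q$. A bend is an end of two segments, so its contributions cancel modulo two. What remains is (\ref{parity}) for $P$ and $Q$.

Now a term of (\ref{Pf}) vanishes unless its pairs are the bonds $P_1,\dots,P_r$ of a perfect matching. These bonds are pairwise disjoint, and the nodes are numbered from left to right, so
\begin{equation}\label{count}
\operatorname{inv}(i_1j_1\ldots i_rj_r)=\sum_{k<l}I(P_k,P_l)\equiv\sum_k\sum_{l\ne k}U(P_k,P_l)=\sum_kn_{i_kj_k}\pmod2 .
\end{equation}
The last equality holds because every node other than $i_k,j_k$ is an end of exactly one $P_l$ with $l\neq k$. Hence the signs in (\ref{A}) cancel the sign in (\ref{Pf}), and the term equals the weight of the matching. \hfill$\square$

\medskip
For an example, draw the complete graph on the points $(0,0)$, $(1,1)$, $(2,4)$, $(3,0)$ with straight bonds. The only passage above a node is that of bond $13$ above node $2$. Thus
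\[
\Pf\hat A=A_{12}A_{34}-A_{13}A_{24}+A_{14}A_{23}=w_{12}w_{34}+w_{13}w_{24}+w_{14}w_{23}.
\]

Applying the sign rule to (\ref{zsD}), we obtain for planar $\G$
\begin{equation}\label{zs}
z_s=\Pf\hat A(\G_e).
\end{equation}

The matrix has order $2|\E|\le3N$, and its Pfaffian is found by the usual elimination. If the first row vanishes, so does the Pfaffian. Otherwise arrange that $A_{12}\ne0$, exchanging two indices at the cost of a sign if necessary. Clear the rest of the first row and column by adding multiples of the second column and row, which preserves the Pfaffian. It then equals $A_{12}$ times the Pfaffian with indices $1,2$ deleted. In total this takes $O(N^3)$ arithmetic operations.

For a drawing with $O(N)$ segments, all the $n_{ij}$ are found by $O(N^2)$ comparisons of a node with a segment. If no such drawing is supplied, one can be computed: a simple planar graph with $n$ nodes can be drawn without crossings, with straight bonds and integer coordinates of size $O(n)$, in time $O(n\log n)$ \cite{draw}. This result serves only to prepare the input. Equation (\ref{zs}) does not depend on it.

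\section{Models Solved by a Single Pfaffian}\label{easy}

Suppose that $\G$ is planar and that the BP solution also satisfies
\begin{equation}\label{triple}
\mu_{a,\E_a}=0\quad\text{at every vertex of degree three}.
\end{equation}
This is the tractability condition of \cite{CCT}. Only single-connected loops then survive in (\ref{series}), so $Z=Z_0\Pf\hat A(\G_e)$. This completes statement (ii).

These models can be listed explicitly. The products $\prod_{\alpha\in S}\phi_\alpha$, $S\subseteq\E_a$, form an orthonormal basis for the measure $\prod_{\alpha\in\E_a}b_\alpha$. By (\ref{mu}), the $\mu_{a,S}$ are the coefficients of $b_a/\prod_{\alpha\in\E_a} b_\alpha$ in that basis. Hence (\ref{BP}) and (\ref{triple}) hold together exactly when every factor has the form
\begin{equation}
f_a(\vec\sigma_a)=c_a\Bigl(1+\sum_{S\subseteq\E_a,\ |S|=2}\mu_{a,S}\prod_{\alpha\in S}\phi_\alpha(\sigma_\alpha)\Bigr)\prod_{\alpha\in\E_a}e^{\eta_{a'\alpha}\sigma_\alpha},
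\end{equation}
where $a'$ denotes the other end of $\alpha$. The messages, the constants $c_a>0$ and the pair weights may be chosen freely, provided the bracket stays positive.

\section{The Full Series as a Sum of Pfaffians}\label{full}

We now drop condition (\ref{triple}). Sort the terms of (\ref{series}) by the set $\Psi$ of vertices with $|C_a|=3$:
\begin{equation}\label{sort}
z=\sum_\Psi z_\Psi\prod_{a\in\Psi}\mu_{a,\E_a},
\qquad
z_\Psi=\sum_C\prod_{a\notin\Psi}\mu_{a,C_a}.
\end{equation}
The second sum is over the sets $C$ that contain every edge meeting $\Psi$ and have $|C_a|\in\{0,2\}$ for all $a\notin\Psi$. Since $\sum_a|C_a|=2|C|$, such sets exist only if $|\Psi|$ is even.

Let $\G_{e;\Psi}$ be obtained from $\G_e$ by erasing the nodes $(a,\alpha)$ with $a\in\Psi$, together with their bonds. As before, sort its perfect matchings by the set $C$ of edges of $\G$ whose external bonds are not used. Every edge meeting $\Psi$ belongs to $C$, because its bond has been erased. Property (L) at the vertices outside $\Psi$ then gives $z_\Psi=D(\G_{e;\Psi})$.

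For planar $\G$, the graph $\G_{e;\Psi}$ inherits its drawing from $\G_e$, so the sign rule applies to it. Therefore
\begin{equation}\label{main}
Z=Z_0\sum_{\Psi}\Pf\hat A(\G_{e;\Psi})\prod_{a\in\Psi}\mu_{a,\E_a},
\end{equation}
where $\Psi$ runs over the even sets of vertices of degree three. Each term costs $O(N^3)$ arithmetic operations, as in Section~\ref{signs}. This proves statement (iii).

The equality $z_\Psi=\Pf\hat A(\G_{e;\Psi})$ includes the sign, so the correcting Pfaffian of \cite{GKC} is not needed. The determinant of the same matrix gives only $z_\Psi^2$, and the square roots of determinants in \cite{CCT} must be understood with this sign.

\section{Fermionic Form of the Series}\label{fermi}

Attach anticommuting variables $\theta_1,\dots,\theta_n$ to the nodes of $\G_{e;\Psi}$, from left to right, and let $\int d\vec\theta$ extract the coefficient of $\theta_1\cdots\theta_n$. Expanding the exponential below reproduces (\ref{Pf}), so
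\begin{equation}
z_\Psi=\int d\vec\theta\,\exp\Bigl(\sum_{i<j}A_{ij}(\G_{e;\Psi})\,\theta_i\theta_j\Bigr).
\end{equation}
It is observed in \cite{CCT} that these kernels are not simply submatrices of one matrix. Equation (\ref{A}) shows exactly how they differ. Draw a vertical ray upward from each erased node. Then $\hat A(\G_{e;\Psi})$ is the principal submatrix of $\hat A(\G_e)$ on the remaining nodes, with the sign of a bond reversed each time it crosses a ray. The rays play the part of the disorder lines of Kadanoff and Ceva \cite{KC}.

\section{Further Questions}\label{future}

We close with two questions that are not addressed here.
\begin{itemize}
\item The sum (\ref{main}) can have $2^{N-1}$ terms. Under what conditions on the factors does a truncation to small sets $\Psi$ have a controlled error?
\item All kernels come from one matrix by deletions and sign changes along rays. How much of the elimination work can be shared among them?
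\end{itemize}

\appendix
\section{Reduction of Vertex Degrees}

The bound on the degree is a standing assumption of \cite{CCT}, where it is justified by local transformations of the graph. For completeness, we give a transformation that preserves $Z$, planarity and positivity. It is not used in the proofs above.

Let $a$ have degree $d>3$. Cut out a small disc around it, and regard the $d$ entering spins as input bits. A copying gate, or a Boolean gate with at most two inputs, is a vertex of degree at most three with a $0/1$ factor. Adjacent wires $x,y$ can be exchanged without a crossing \cite{McC}: copy both, form $x\oplus y$ from the inner copies, copy the result, and add it modulo two to each outer copy. Hence any Boolean circuit can be laid out in the disc.

Take a circuit with one output for each $\tau\in\{\pm1\}^d$, true exactly when $\vec\sigma_a=\tau$. End this output in a vertex of degree one, whose factor is $t_\tau$ for true and $1$ for false. Each input determines all the inner wires, so the sum over those wires equals $t_{\vec\sigma_a}$.

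To make the factors positive, add $\varepsilon$ to every value of every gate factor. The table of sums over the inner wires becomes a polynomial map $F(t,\varepsilon)$ with $F(t,0)=t$. By the implicit function theorem, for small $\varepsilon>0$ the equation $F(t,\varepsilon)=f_a$ has a solution $t$ close to $f_a$, and hence positive. The resulting network replaces $a$, and its size depends only on $d$.

\end{document}
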